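# A SHORT PROOF OF THE HANSON–PLEDGER THEOREM ON CONSISTENCY IN CONCAVE REGRESSION

Claude

*Autonomous unpublished manuscript*

A continuous concave function $m$ on $[0,1]$ is observed at fixed points, with independent errors of mean zero and bounded variance. Every subinterval of positive length receives a positive lower proportion of the points. We give a short, elementary proof that, almost surely, the concave least squares estimator $m_n$ converges to $m$ uniformly on compact subsets of $(0,1)$ and $(m_n-m)^+$ converges to zero uniformly on $[0,1]$. Hanson and Pledger obtained this conclusion under a stronger condition on the errors. The proof combines one strong law with two deterministic inequalities, and needs no preliminary bound on $m_n$ or on its slopes.

*AMS subject classifications.* Primary 62G08; Secondary 62G20.

*Key words and phrases.* Concave regression, convex regression, least squares, strong consistency.

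**1. Introduction and summary.** A regression function known to be concave can be fitted by least squares with no parametric model and no smoothing parameter. The method goes back to Hildreth [11], and its strong consistency was established by Hanson and Pledger [9]. This note gives a simpler proof of their theorem.

Put $T=[0,1]$. Let $t_1,t_2,\dots$ be nonrandom points of $T$, repetitions allowed, and let $N_n(I)$ count the indices $k\le n$ with $t_k\in I$. The observations are $Y_k=m(t_k)+Z_k$, and the assumptions are these.

(A1) The function $m$ is concave and continuous on $T$.

(A2) Every interval $I\subset T$ of positive length satisfies $\liminf N_n(I)/n>0$.

(A3) The errors $Z_1,Z_2,\dots$ are independent, with mean zero.

(A4) There is a finite $Q$ such that $EZ_k^2\le Q^2$ for all $k$.

In place of (A4), Hanson and Pledger require a common tail bound $P\{|Z_k|\ge y\}\le G(y)$, where $G$ decreases to zero and $\int_0^\infty y^2|dG(y)|=Q^2<\infty$. Their condition implies (A4), because $EZ_k^2\le\int_0^\infty 2yG(y)\,dy=Q^2$. The following statement therefore contains their main theorem. In it, $m_n$ is the concave least squares estimator based on $Y_1,\dots,Y_n$.

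THEOREM. *Under* (A1)–(A4), *with probability one,*

$$
\limsup_{n}\ \max_{t\in T}\,[m_n(t)-m(t)]\le0
\quad\text{and}\quad
\liminf_{n}\ \min_{\alpha\le t\le\beta}\,[m_n(t)-m(t)]\ge0 \tag{1.1}
$$

*for all $0<\alpha<\beta<1$.*

The proof in [9] takes eleven lemmas and invokes a strong law of Brunk ([3], Theorem 6.1). It first bounds $m_n$ and its slopes. It then treats the two halves of (1.1) by separate comparison arguments, each with its own estimate of a total variation.

Here we instead play two quantities against each other: the mean absolute error at the observation points, and the largest overshoot $\max(m_n-m)^+$. The least squares property bounds the first in terms of the second, with a coefficient that tends to zero. Concavity bounds the second linearly in terms of the first. Hence the mean absolute error tends to zero, and both halves of (1.1) follow together.

The later consistency proofs known to us work under different hypotheses. Dümbgen, Freitag and Jongbloed [7] obtain uniform rates for subgaussian errors and more regular designs. Seijo and Sen [13] and Lim and Glynn [12] allow several predictors. The fixed design theorem of [13] assumes a limiting design distribution and concerns interior compact sets, and its proof again passes through bounds on the estimator and its subgradients. Closer in spirit to this note, Chen and Wellner [4] derive consistency from a Marshall-type inequality like that of [8]. They work with a non-discrete version of the least squares criterion and rely on a characterization of the estimator at its knots. Mean absolute error bounds under weak moment conditions are given by Baraud and Maillard [2] for a different estimator, and by Baraud [1] for isotonic least squares.

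Section 2 describes the estimators, and Section 3 contains the whole proof. Its only probabilistic tools are the inequalities of Chebyshev and Kolmogorov and the Borel–Cantelli lemma. Section 4 recovers the results of [9] on derivatives. Section 5 records the sources of the individual steps and two variants of the assumptions.

**2. The estimators.** Throughout, $m_n$ is any minimizer of

$$
S_n(f)=\sum_{k=1}^n[Y_k-f(t_k)]^2
$$

among the continuous concave functions $f$ on $T$. One is obtained by projecting $(Y_1,\dots,Y_n)$ onto the closed convex cone of vectors $(f(t_1),\dots,f(t_n))$ with $f$ concave, interpolating linearly, and prolonging the two outer segments to the ends of $T$. (A constant is used if all the points coincide.) This particular minimizer is the estimator of [9]. We shall only compare $m_n$ with $\min(m_n,m)$ and with its own vertical translates, all of which are continuous and concave.

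For a function $f$ on $T$ we write, suppressing $n$,

$$
\langle f\rangle=\frac1n\sum_{k=1}^nf(t_k),\qquad
\langle Zf\rangle=\frac1n\sum_{k=1}^nZ_kf(t_k),\qquad f^+=\max(f,0).
$$

Let $d_n=m_n-m$, and define

$$
L_n=\langle|d_n|\rangle,\qquad U_n=\max_T d_n^+,\qquad D_n=\max_I|\langle Z\mathbf 1_I\rangle|.
$$

The last maximum runs over all intervals $I\subset T$, and involves only finitely many different sums.

**3. Proof of the main theorem.** Probability enters only in the first lemma.

LEMMA 1. *Under* (A3) *and* (A4), *$D_n\to0$ almost surely.*

PROOF. List $Z_1,\dots,Z_n$ in increasing order of $t_k$, breaking ties by index. This order is nonrandom, and the sum over any interval is a difference of two partial sums of the list. So if $D_n>\varepsilon$, some partial sum exceeds $n\varepsilon/2$ in absolute value. Kolmogorov's inequality gives

$$
P\{D_n>\varepsilon\}\le\frac{4Q^2}{n\varepsilon^2}. \tag{3.1}
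$$

Next let $R_j=j^{-2}\sum_{j^2<k<(j+1)^2}|Z_k|$. The sum has $2j$ terms, so $ER_j^2\le4Q^2/j^2$. Thus $P\{D_{j^2}>\varepsilon\}$ and $P\{R_j>\varepsilon\}$ are both summable in $j$, and $D_{j^2}+R_j\to0$ almost surely. Finally, $D_n\le D_{j^2}+R_j$ whenever $j^2\le n<(j+1)^2$. ∎

LEMMA 2. *Assume* (A1) *and let $V=\max m-\min m$. For every $n$ and all values of the observations,*

$$
L_n\le D_n+4\sqrt{D_n(V+U_n)}. \tag{3.2}
$$

PROOF. Let $g=\min(m_n,m)$. Where $d_n(t_k)\le0$, the functions $m_n$ and $g$ have the same residual. Elsewhere their residuals are $Z_k-d_n(t_k)$ and $Z_k$. Hence $S_n(m_n)\le S_n(g)$ says that

$$
\langle(d_n^+)^2\rangle\le2\langle Zd_n^+\rangle. \tag{3.3}
$$

For every $t\in T$,

$$
d_n^+(t)=\int_{\min m}^{\max m+U_n}\big[\mathbf 1_{\{m_n>s\}}(t)-\mathbf 1_{\{g>s\}}(t)\big]\,ds,
$$

since the integrand is $1$ when $m(t)\le s<m_n(t)$ and $0$ otherwise. By concavity, the sets $\{m_n>s\}$ and $\{g>s\}$ are intervals, possibly empty. Setting $t=t_k$, multiplying by $Z_k$ and averaging therefore gives $\langle Zd_n^+\rangle\le2D_n(V+U_n)$. By the Cauchy–Schwarz inequality and (3.3),

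$$
\langle d_n^+\rangle\le2\sqrt{D_n(V+U_n)}.
$$

Because $S_n(m_n+c)$ is smallest at $c=0$, the residuals $Z_k-d_n(t_k)$ sum to zero. Thus $|\langle d_n\rangle|=|\langle Z\mathbf 1_T\rangle|\le D_n$. The identity $|d_n|=2d_n^+-d_n$ now yields (3.2). ∎

LEMMA 3. *Assume* (A1) *and* (A2). *Let $0<\delta\le\frac16$ and $w=\max\{|m(s)-m(t)|:s,t\in T,\ |s-t|\le3\delta\}$. There is a constant $C$, depending only on $\delta$ and the sequence $\{t_k\}$, such that for all large $n$*

$$
U_n\le3(CL_n+w)\qquad\text{and}\qquad\min_{[\delta,1-\delta]}d_n\ge-(CL_n+w). \tag{3.4}
$$

PROOF. Divide $T$ into finitely many equal intervals of length at most $\delta/2$. Every closed interval $I\subset T$ of length $\delta$ contains one of them. By (A2) there is thus a $C>0$ such that, for large $n$, all such $I$ satisfy $N_n(I)\ge n/C$. Since $\sum_{k\le n}|d_n(t_k)|=nL_n$, each such $I$ contains a point at which $|d_n|\le CL_n$. Call these points *good*, and put $h=CL_n+w$.

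Fix $x\in T$. By symmetry we may suppose $x\le\frac12$. The function $f(t)=m_n(t)-m(x)$ is concave, $f(x)=d_n(x)$, and $|f|\le h$ at every good point within $3\delta$ of $x$. Choose good points $a\in[x,x+\delta]$ and $b\in[x+2\delta,x+3\delta]$. Then $a=(1-\lambda)x+\lambda b$ with $0\le\lambda\le\frac12$, so concavity gives

$$
f(x)\le\frac{f(a)-\lambda f(b)}{1-\lambda}\le\frac{1+\lambda}{1-\lambda}\,h\le3h.
$$

If $x\ge\delta$, there is also a good point $c\in[x-\delta,x]$, and $f(x)\ge\min\{f(c),f(a)\}\ge-h$. ∎

PROOF OF THE MAIN THEOREM. By Lemma 1 it is enough to prove (1.1) at a sample point where $D_n\to0$. Take $0<\delta\le\min\{\frac16,\alpha,1-\beta\}$, with $C$ and $w$ as in Lemma 3. Insert the bound for $U_n$ into (3.2) and use $2\sqrt u\le1+u$. For large $n$ this gives

$$
L_n\le D_n+2\sqrt{D_n}\,(1+V+3w)+6C\sqrt{D_n}\,L_n .
$$

On the right, the first two terms and the coefficient of $L_n$ all tend to zero. Hence $L_n\to0$. By (3.4),

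$$
\limsup U_n\le3w\qquad\text{and}\qquad\liminf\,\min_{[\alpha,\beta]}d_n\ge-w.
$$

As $\delta\downarrow0$, uniform continuity of $m$ makes $w\to0$. ∎

**4. Derivatives.** The corollaries in Section 4 of [9] follow by the usual argument with chords. One-sided derivatives are written $f'(t+)$ and $f'(t-)$, and may be infinite at the ends of $T$.

COROLLARY. *Under* (A1)–(A4), *with probability one,*

$$
\liminf m_n'(t+)\ge m'(t+)\quad(0\le t<1),\qquad
\limsup m_n'(t-)\le m'(t-)\quad(0<t\le1).
$$

*On the same event, $m_n'(t\pm)\to m'(t)$ at each $t\in(0,1)$ where $m'(t)$ exists. If $m$ is differentiable throughout $(0,1)$, the convergence is uniform on compact subsets of $(0,1)$.*

PROOF. For $0\le t<u<1$, concavity and (1.1) give

$$
\liminf m_n'(t+)\ge\liminf\frac{m_n(u)-m_n(t)}{u-t}\ge\frac{m(u)-m(t)}{u-t}.
$$

Let $u\downarrow t$. Left derivatives are handled symmetrically. The second assertion follows because $m_n'(t+)\le m_n'(t-)$. In the third, $m'$ is continuous by concavity, and monotone functions that converge pointwise to a continuous limit do so uniformly on compact intervals. ∎

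**5. Concluding remarks.** The separate steps of Section 3 have clear antecedents. Lemma 1 is a special case of Brunk's theorem [3], proved here by the classical device of passing to squares (see [5], Theorem 5.1.2). Comparison with a pointwise minimum comes from Hanson and Pledger, who use $\min(m_n+\varepsilon,m)$ in their Lemma 10 and a related truncation in their Lemma 6. The standard integral over level sets replaces their summation by parts. That the residuals sum to zero is well known (see [13], Section 2). Lemma 3 is a quantitative form of the convexity reasoning in Lemmas 3 and 4 of [9]; compare also [7].

The saving comes from how these steps are combined. The unknown $U_n$ is left in (3.2) and absorbed afterwards, so it need not be bounded in advance. The zero sum of the residuals turns control of $d_n^+$ into control of $|d_n|$, so the lower bound needs no truncation argument of its own.

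Under (A1) and (A2), the proof gives (1.1) at every sample point where $D_n\to0$, for all choices of the minimizers at once. The theorem and its corollary therefore remain true if (A3) and (A4) are replaced by either of the following conditions.

(a) *The errors are uncorrelated, have mean zero, and satisfy* (A4). The Rademacher–Menshov inequality ([6], Chapter IV, Section 4) states that orthogonal random variables $X_1,\dots,X_n$ satisfy

$$
E\max_{j\le n}(X_1+\dots+X_j)^2\le(\log_24n)^2\sum_{k=1}^nEX_k^2.
$$

Using it in place of Kolmogorov's inequality multiplies the right side of (3.1) by $(\log_24n)^2$. The resulting bound is still summable along the squares, and the rest of Lemma 1 does not use independence.

(b) *The errors satisfy* (A3), *and there is an integrable $W\ge0$ with $P\{|Z_k|>y\}\le P\{W>y\}$ for all $k$ and $y$.* Laws of large numbers under a common tail bound were developed for monotone regression in [10]. Here a truncation suffices. Fix a positive integer $K$, put $e_K=E[W\mathbf 1_{\{W>K\}}]$, and let $Z_k'$ be $Z_k\mathbf 1_{\{|Z_k|\le K\}}$ minus its mean. Lemma 1 applies to the $Z_k'$. Since $EZ_k=0$,

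$$
|Z_k-Z_k'|\le|Z_k|\mathbf 1_{\{|Z_k|>K\}}+e_K.
$$

By the quantile transformation, the law of the sequence $\{|Z_k|\}$ can be realized with $|Z_k|\le W_k$, where the $W_k$ are independent copies of $W$. The ordinary strong law then shows that $\limsup n^{-1}\sum_{k\le n}|Z_k|\mathbf 1_{\{|Z_k|>K\}}\le e_K$ almost surely. Hence $\limsup D_n\le2e_K$ almost surely, and $e_K\to0$ as $K\to\infty$.
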